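\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
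\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\rd}{\mathrm{d}}\newcommand{\ru}{\mathrm{u}}
\newcommand{\rF}{\mathrm{F}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Stability for\\
Convolutional Learning on Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang and Isufi that simplicial complex
convolutional neural networks (SCCNNs) are stable to relative perturbations of
the complex. The existing proof expands each power of a perturbed Laplacian,
resums the result, and needs a separate lemma on eigenvector misalignment. We
replace these steps by one polynomial division and one eigenvector equation.
The argument uses only elementary linear algebra, and it yields a smaller
constant in which the number of simplices no longer appears explicitly. It also
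accounts for the second-order terms that the original proof discards: they can
be removed for small perturbations with misaligned eigenvectors, but not in
general.
\end{abstract}

\section{Introduction}
A simplicial complex (SC) records relations within groups of nodes and carries
data on its nodes, edges, triangles and larger simplices. The SCCNN of
\citet{yang2023} processes all these data together, using polynomials in the
Hodge Laplacians and projections between adjacent orders. Since the weights of
an SC are usually estimates, one needs to know how errors in these operators
affect the output.

The main theorem of \citet[Thm.~6.7]{yang2023} answers this question with an
explicit bound. Its proof takes more than forty displayed equations. Most of
them serve to compare $h(\bL)$ with $h(\widehat\bL)$, where $h$ is a polynomial
and $\widehat\bL=\bL+\bE\bL+\bL\bE$, by the method of \citet{gama2020}.

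We never expand $h$ into monomials. If $\bL\bu=\lambda\bu$ and
$h(z)-h(\lambda)=p(z)(z-\lambda)$, then
\[
  \big(h(\widehat\bL)-h(\bL)\big)\bu=p(\widehat\bL)\,(\bL+\lambda\bI)\,\bE\bu
\]
holds exactly. The integral Lipschitz hypothesis of the theorem is precisely a
bound on $p(z)(z+\lambda)$, so it applies at once. This leads to the following.

1) \emph{A shorter proof:} the filter estimate follows from two identities, and
the network estimate from a third. No result from perturbation theory or from
earlier stability analyses is used.

2) \emph{A smaller constant:} for eigenbases $\bU$ of $\bL$ and $\bV$ of $\bE$
in dimension $N$, the factor $2(1+\delta\sqrt N)$, with
$\delta=(\norm{\bU-\bV}+1)^2-1$, improves to $2+4\norm{\bU-\bV}_\rF$.

3) \emph{Control of the remainder:} the original bound is printed without a
remainder but derived to first order. We prove it to first order for all
perturbations, and without a remainder for small misaligned ones. An example
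shows that the remainder cannot always be dropped.

\section{Background}
We write $\norm{\cdot}$ for the Euclidean and operator norms,
$\norm{\cdot}_\rF$ for the Frobenius norm, and $\preceq$ for entrywise
inequality. An $N\times N$ matrix satisfies
$\norm{\bA}\le\norm{\bA}_\rF\le\sqrt N\norm{\bA}$.

\textbf{Simplicial Complex.}
An SC of order $K$ is a finite family of nonempty sets of size at most $K+1$
that is closed under taking nonempty subsets. Its $N_k$ members of size $k+1$
are the $k$-simplices. Once orientations are fixed, a signal on them is a
vector $\bx_k\in\mathbb R^{N_k}$.

\textbf{Algebraic Representations.}
The signed incidence matrices satisfy $\bB_k\bB_{k+1}=\mathbf 0$. Given
positive diagonal weights $\bM_k$, the symmetric lower and upper Laplacians are
\[
  \bL_{k,\rd}=\bM_k^{1/2}\bB_k^\top\bM_{k-1}^{-1}\bB_k\bM_k^{1/2},\qquad
  \bL_{k,\ru}=\bM_k^{-1/2}\bB_{k+1}\bM_{k+1}\bB_{k+1}^\top\bM_k^{-1/2}.
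\]
They are positive semidefinite with zero product, so they share an orthonormal
eigenbasis $\bU_k$. Projection matrices $\bR_{k,\rd}$ and $\bR_{k,\ru}$, such
as $\bB_k^\top$ and $\bB_{k+1}$, carry signals of orders $k-1$ and $k+1$ to
order $k$. Throughout, $0\le k\le K$ and $a\in\{\rd,\ru\}$, and terms indexed
by $(0,\rd)$ or $(K,\ru)$ are omitted.

\section{SCCNNs}
From inputs $\bx_k^0$, an SCCNN with $L$ layers computes, for $l=1,\dots,L$,
\begin{equation}\label{eq:layer}
  \bx_k^l=\sigma\big(\bH_{k,\rd}^l\bR_{k,\rd}\bx_{k-1}^{l-1}
  +\bH_k^l\bx_k^{l-1}+\bH_{k,\ru}^l\bR_{k,\ru}\bx_{k+1}^{l-1}\big).
\end{equation}
Here $\sigma$ acts entrywise, and the simplicial convolutional filters (SCFs)
are
\[
  \bH_k^l=f_{k,\rd}^l(\bL_{k,\rd})+f_{k,\ru}^l(\bL_{k,\ru}),\qquad
  \bH_{k,a}^l=g_{k,a}^l(\bL_{k,a})
\]
for real polynomials $f_{k,a}^l$ and $g_{k,a}^l$. Up to additive constants,
$f_{k,\rd}^l$ and $f_{k,\ru}^l$ are the gradient and curl frequency responses
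of $\bH_k^l$.

\subsection{Related Works}
\textbf{Stability on Graphs.}
The relative perturbation model and the filter bound
$2C(1+\delta\sqrt N)\epsilon+\cO(\epsilon^2)$ are due to
\citet[Thm.~2]{gama2020}. So is the idea, which we keep, of separating from
$\bE$ a part that is diagonal in the eigenbasis of $\bL$. \citet{parada2021}
treat algebraic filters through Fr\'echet derivatives. \citet{schmidt2026}
still use the bound in its original form, and they distinguish its constant $C$
from the surrogate $\max|\lambda h'(\lambda)|$. Bounding the powers of a
Laplacian one at a time also gives stability \citep[see][]{kenlay2021}, but
with a leading constant that depends on the filter coefficients instead of $C$.
This does not imply the theorem considered here.

\textbf{Stability on SCs.}
\citet{yang2023} carried the argument of \citet{gama2020} over to SCFs and
introduced the tridiagonal recursion that propagates errors between orders. See
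also the later journal article of \citet{yang2025}. Our numbering, and the
comparison in Table~\ref{tab:compare}, refer to the 2023 paper. The recursion
in our Step~II is theirs. We derive it in block form and without their use of
$\norm{\widehat\bH_k^l}\le1$. That inequality does not follow from a bounded
response, because the perturbed lower and upper Laplacians need not have zero
product.

\textbf{Divided Differences.}
Divided differences are a classical tool for matrix functions. The first-order
term of our identity is an instance of the Daleckii--Krein formula
\citep[Ch.~V]{bhatia1997}, although we do not invoke that formula.
\citet{levie2021} use difference quotients, one eigenvector at a time, to study
the transferability of graph filters. We claim neither device as new. Our
contribution is to use them to remove the computations from the stability proof
and to sharpen its conclusion.

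\begin{table}[t]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Task & \citet[App.~E.3]{yang2023} & This paper\\
\midrule
Linearize the filter & expand every power of $\widehat\bL$
  & divide by $z-\lambda_i$\\
Bring in the constant $C$ & resum double sums, by cases
  & apply the definition\\
Bound the misalignment & separate matrix lemma
  & use $\bE\bv_i=q_i\bv_i$\\
Pass through a layer & lower, middle and upper terms in turn
  & one block identity\\
\bottomrule
\end{tabular}
\end{table}

\section{Stability Analysis}
We first fix the perturbation model and the hypotheses.

\begin{definition}[Relative Perturbation]
A relative perturbation replaces the Laplacians and projections by
\[
  \widehat\bL_{k,a}=\bL_{k,a}+\bE_{k,a}\bL_{k,a}+\bL_{k,a}\bE_{k,a},\qquad
  \widehat\bR_{k,a}=\bR_{k,a}+\bJ_{k,a}\bR_{k,a},
\]
where $\norm{\bE_{k,a}}\le\epsilon_{k,a}$,
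$\norm{\bJ_{k,a}}\le\varepsilon_{k,a}$, and $\bE_{k,a}$ is symmetric with an
orthonormal eigenbasis $\bV_{k,a}$. Its \emph{size} $\eta$ is the largest of
all the $\epsilon_{k,a}$ and $\varepsilon_{k,a}$.
\end{definition}

As in \citet[Lemma~E.3]{yang2023}, symmetry of the Laplacians and of
$\bE_{k,a}$ is what makes the misalignment meaningful. Their misalignment
factor and ours are, respectively,
\[
  \Delta_{k,a}=2\big(1+\delta_{k,a}\sqrt{N_k}\big),\qquad
  \Delta^\star_{k,a}=2+4\norm{\bU_k-\bV_{k,a}}_\rF,
\]
where $\delta_{k,a}=(\norm{\bU_k-\bV_{k,a}}+1)^2-1$.

\begin{definition}[Integral Lipschitz Polynomial]\label{def:il}
For a polynomial $h$, let $h[z,\lambda]$ be the polynomial determined by
$h(z)-h(\lambda)=h[z,\lambda]\,(z-\lambda)$. We call $h$ \emph{integral
Lipschitz} with constant $C>0$ on a set $\Omega$ if
\[
  \big|(\mu+\lambda)\,h[\mu,\lambda]\big|\le2C
  \qquad\text{for all }\mu,\lambda\in\Omega .
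\]
\end{definition}

On an interval, this is the condition of \citet{gama2020} and of
\citet[Def.~E.2]{yang2023}. We need it only on the unperturbed spectra.

\begin{assumption}\label{as:filters}
The polynomials $f_{k,a}^l$ and $g_{k,a}^l$ are integral Lipschitz with
constant $C_{k,a}$ on the spectrum of $\bL_{k,a}$. The frequency responses are
bounded by one, that is, $\norm{\bH_k^l}\le1$ and $\norm{\bH_{k,a}^l}\le1$.
\end{assumption}

\begin{assumption}
The projections and inputs satisfy $\norm{\bR_{k,a}}\le r_{k,a}$ and
$\norm{\bx_k^0}\le\beta_k$. We put $\bbeta=[\beta_0,\dots,\beta_K]^\top$.
\end{assumption}

\begin{assumption}\label{as:sigma}
The function $\sigma$ is $C_\sigma$-Lipschitz and $\sigma(0)=0$.
\end{assumption}

For nonnegative numbers $\Gamma=(\Gamma_{k,a})$, define three tridiagonal
matrices, indexed by $0,\dots,K$, through their entries:
\[
\begin{array}{c|ccc}
 & (k,k-1) & (k,k) & (k,k+1)\\ \hline
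\bZ & r_{k,\rd} & 1 & r_{k,\ru}\\[2pt]
\widehat\bZ & r_{k,\rd}(1+\varepsilon_{k,\rd}) & 1
  & r_{k,\ru}(1+\varepsilon_{k,\ru})\\[2pt]
\bF(\Gamma) & r_{k,\rd}C_{k,\rd}\Gamma_{k,\rd}\epsilon_{k,\rd}
  & \sum_aC_{k,a}\Gamma_{k,a}\epsilon_{k,a}
  & r_{k,\ru}C_{k,\ru}\Gamma_{k,\ru}\epsilon_{k,\ru}
\end{array}
\]
Then set
\begin{equation}\label{eq:d}
  \bT(\Gamma)=\widehat\bZ-\bZ+\bF(\Gamma),\qquad
  \bd(\Gamma)=C_\sigma^L\sum_{l=1}^L
  \widehat\bZ^{\,l-1}\,\bT(\Gamma)\,\bZ^{L-l}\bbeta .
\end{equation}
For $\Gamma=\Delta$, these are exactly the matrix $\bT$ and the bound $\bd$ of
\citet[Thm.~6.7]{yang2023}.

From now on the SC, the network and the constants in the assumptions are fixed.
The constant $\kappa$ below and those in $\cO(\cdot)$ may depend on them, but
never on the perturbation.

\begin{theorem}[Stability]\label{thm:main}
Let Assumptions~\ref{as:filters}--\ref{as:sigma} hold. There is $\kappa\ge0$
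with the following property. If $\hat\bx_k^L$ is the output of the same SCCNN,
on the same inputs, after a relative perturbation of size $\eta\le1$, then
\begin{equation}\label{eq:main}
  \norm{\hat\bx_k^L-\bx_k^L}\le
  \big[\bd\big((1+\kappa\eta)\Delta^\star\big)\big]_k
  \qquad\text{for all }k.
\end{equation}
In particular:
\begin{enumerate}
\item[\rm i)] For every such perturbation,
$\norm{\hat\bx_k^L-\bx_k^L}\le(1+\kappa\eta)[\bd(\Delta)]_k
=[\bd(\Delta)]_k+\cO(\eta^2)$.
\item[\rm ii)] If $5\kappa\eta\le\norm{\bU_j-\bV_{j,a}}^2$ for all $(j,a)$ with
$\epsilon_{j,a}>0$, then $\norm{\hat\bx_k^L-\bx_k^L}\le[\bd(\Delta)]_k$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof. Part~i) is the theorem of
Yang and Isufi, whose proof discards second-order terms at the end of its first
step. Inequality~\eqref{eq:main} is stronger. For instance, if $\bV_{k,a}$
differs from $\bU_k$ by a fixed rotation of two columns, then
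$\Delta^\star_{k,a}\le2+8\sqrt2$, whereas $\Delta_{k,a}$ grows like
$\sqrt{N_k}$.

Our statement makes explicit three things that the original proof uses. The
first is the remainder in~i). The second is $\sigma(0)=0$, which enters there
when the layer outputs are bounded. The third is the two-point form of
Definition~\ref{def:il}, which is presented there as equivalent to
$|\lambda h'(\lambda)|\le C$. Appendix~\ref{app:discussion} shows that the
bound is false if any one of the three is dropped. It also shows that, under
the derivative condition alone, the theorem holds with $C_{k,a}+1$ in place of
$C_{k,a}$.

\section{Conclusion}
Dividing a frequency response by $z-\lambda$ produces exactly the quantity that
the integral Lipschitz condition controls. This reduces the stability theorem
for SCCNNs to a short calculation and improves its constant. The filter
estimate holds for any symmetric matrix, so it also reproves and sharpens the
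graph filter bound of \citet[Thm.~2]{gama2020} for symmetric perturbations.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Step I: Stability of a Filter}

\begin{lemma}\label{lem:filter}
Let $\bL$ and $\bE$ be symmetric, with orthonormal eigenbases $\bU$ and $\bV$.
Let $\norm{\bE}\le\epsilon\le1$ and $\widehat\bL=\bL+\bE\bL+\bL\bE$. If the
polynomial $h$ is integral Lipschitz with constant $C$ on the spectrum of
$\bL$, then
\[
  \norm{h(\widehat\bL)-h(\bL)}\le
  C\big(2+4\norm{\bU-\bV}_\rF\big)\epsilon+\cO(\epsilon^2),
\]
where the implied constant depends only on $h$ and $\bL$.
\end{lemma}

\begin{proof}
Write $\bL\bu_i=\lambda_i\bu_i$ and $\bE\bv_i=q_i\bv_i$ for the columns of
$\bU$ and $\bV$, so that $|q_i|\le\epsilon$. Put $p_i(z)=h[z,\lambda_i]$ and
$\bG_i=p_i(\bL)(\bL+\lambda_i\bI)$. The matrix $\bG_i$ is diagonal in the basis
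$\bU$, with entries $(\lambda_j+\lambda_i)h[\lambda_j,\lambda_i]$. Hence
$\norm{\bG_i}\le2C$.

We have $h(\widehat\bL)-h(\lambda_i)\bI
=p_i(\widehat\bL)(\widehat\bL-\lambda_i\bI)$ and
$(\widehat\bL-\lambda_i\bI)\bu_i=(\bL+\lambda_i\bI)\bE\bu_i$. Therefore
\begin{equation}\label{eq:key}
  \big(h(\widehat\bL)-h(\bL)\big)\bu_i
  =p_i(\widehat\bL)(\bL+\lambda_i\bI)\bE\bu_i
  =\bG_i\bE\bu_i+\cO(\epsilon^2).
\end{equation}
The last step uses $p_i(\widehat\bL)=p_i(\bL)+\cO(\epsilon)$, which holds
because $p_i$ is a fixed polynomial and
$\norm{\widehat\bL-\bL}\le2\epsilon\norm{\bL}$. Next, $\bE\bv_i=q_i\bv_i$ gives
\begin{equation}
  \bG_i\bE\bu_i=q_i\bG_i\bu_i+\bG_i(\bE-q_i\bI)(\bu_i-\bv_i).
\end{equation}
Up to $\cO(\epsilon^2)$, this splits $(h(\widehat\bL)-h(\bL))\bU$ column by
column into two matrices. The columns $q_i\bG_i\bu_i$ of the first are
multiples of the orthonormal vectors $\bu_i$, of length at most $2C\epsilon$.
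Its norm is thus at most $2C\epsilon$. The $i$th column of the second has
length at most $4C\epsilon\norm{\bu_i-\bv_i}$. Its Frobenius norm, and hence
its norm, is thus at most $4C\epsilon\norm{\bU-\bV}_\rF$. Since $\bU$ is
orthogonal, the lemma follows.
\end{proof}

\subsection{Step II: Stability of the Network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stack the signals of all orders, so that \eqref{eq:layer} reads
$\bx^l=\sigma(\bA_l\bx^{l-1})$ with $\bA_l$ block tridiagonal. Let
$\widehat\bA_l$ be its perturbed version, and $\widetilde\bA_l$ the version in
which only the projections are perturbed. For a block vector or matrix, let
$|\cdot|$ be the array of the norms of its blocks. Then
$|\bA\bx|\preceq|\bA|\,|\bx|$ by the triangle inequality. We write $\theta$ for
a factor $1+c\eta$, where $c\ge0$ is independent of the perturbation and may
increase from one occurrence to the next.

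\textbf{1. The layer matrices.} We have
\begin{equation}\label{eq:blocks}
  |\bA_l|\preceq\bZ,\qquad
  |\widetilde\bA_l-\bA_l|\preceq\widehat\bZ-\bZ,\qquad
  |\widehat\bA_l-\widetilde\bA_l|\preceq\theta\,\bF(\Delta^\star).
\end{equation}
The first two are immediate from the assumed norm bounds. For the third,
Lemma~\ref{lem:filter} shows that each of $f_{k,a}^l(\bL_{k,a})$ and
$g_{k,a}^l(\bL_{k,a})$ changes by at most
$\theta C_{k,a}\Delta^\star_{k,a}\epsilon_{k,a}$ in norm. The remainder is
absorbed into $\theta$ because $C_{k,a}\Delta^\star_{k,a}\ge2C_{k,a}>0$. In an
off-diagonal block, this change is multiplied by $\widehat\bR_{k,a}$, whose
norm is at most $(1+\eta)r_{k,a}$.

\textbf{2. The signals.} By \eqref{eq:blocks},
$|\widetilde\bA_l|\preceq\widehat\bZ\preceq(1+\eta)\bZ$. Also
$\bF(\Delta^\star)\preceq\cO(\eta)\bZ$, since
$\Delta^\star_{k,a}\le2+8\sqrt{N_k}$. Hence
$|\widehat\bA_l|\preceq\theta\bZ$. As $|\sigma(z)|\le C_\sigma|z|$, induction
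gives $|\bx^l|\preceq C_\sigma^l\bZ^l\bbeta$ and
$|\hat\bx^l|\preceq\theta C_\sigma^l\bZ^l\bbeta$ for $0\le l\le L$.

\textbf{3. The error.} Put $\bb^l=|\hat\bx^l-\bx^l|$, so that
$\bb^0=\mathbf 0$. Apply the bounds above to the identity
\[
  \widehat\bA_l\hat\bx^{l-1}-\bA_l\bx^{l-1}
  =\widetilde\bA_l(\hat\bx^{l-1}-\bx^{l-1})
  +(\widetilde\bA_l-\bA_l)\bx^{l-1}
  +(\widehat\bA_l-\widetilde\bA_l)\hat\bx^{l-1}.
\]
Since $\sigma$ is $C_\sigma$-Lipschitz, we obtain
\begin{equation}
  \bb^l\preceq C_\sigma\widehat\bZ\,\bb^{l-1}
  +C_\sigma^l\big(\widehat\bZ-\bZ+\theta\,\bF(\Delta^\star)\big)
  \bZ^{l-1}\bbeta .
\end{equation}
Fix $\kappa$ so that $\theta=1+\kappa\eta$ serves here for all $l\le L$. The
matrix in parentheses is $\bT(\theta\Delta^\star)$. Iterating gives
$\bb^L\preceq\bd(\theta\Delta^\star)$, which is \eqref{eq:main}.

\textbf{4. The original constant.} With $s=\norm{\bU_k-\bV_{k,a}}\le2$, we have
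$\Delta^\star_{k,a}\le2+4s\sqrt{N_k}\le10\sqrt{N_k}$. Hence
\[
  \Delta_{k,a}=2+4s\sqrt{N_k}+2s^2\sqrt{N_k}\ge(1+s^2/5)\,\Delta^\star_{k,a}.
\]
By \eqref{eq:d}, each entry of $\bd(\Gamma)$ is an affine function of the
products $\Gamma_{k,a}\epsilon_{k,a}$ with nonnegative coefficients. Thus
$\bd(\theta\Delta^\star)\preceq\theta\,\bd(\Delta)$, which proves i) because
$\bd(\Delta)=\cO(\eta)$. Under the hypothesis of ii), we have
$\theta\Delta^\star_{k,a}\epsilon_{k,a}\le\Delta_{k,a}\epsilon_{k,a}$ for all
$(k,a)$, and so $\bd(\theta\Delta^\star)\preceq\bd(\Delta)$.
\end{proof}

\section{Discussions on the Statement of Theorem~\ref{thm:main}}
\label{app:discussion}
This appendix is not needed for the proof. It shows that the three points made
explicit in our statement are necessary.

Take the SC with two nodes of unit weight and one edge of weight $w/2$. Its
node Laplacian $\bL=\bL_{0,\ru}$ has eigenvalues $0$ and $w$, with eigenvectors
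$\bu_1=[1,1]^\top/\sqrt2$ and $\bu_2=[1,-1]^\top/\sqrt2$. Let all filters
vanish except $\bH_0^l=h(\bL)$, let $\beta_1=0$, and perturb only $\bL$. We
drop the index $(0,\ru)$. For one layer, the original bound on the node output
is $[\bd(\Delta)]_0=C\Delta\epsilon\beta_0$ when $C_\sigma=1$.

\textbf{The Remainder.}
Take one layer, $\sigma(z)=z$, $w=1/2$, input $\bu_2$ and $h(z)=z(2-z)$. Then
$h[\mu,\lambda]=2-\mu-\lambda$. So on $[0,1]$ the response is bounded by one
and integral Lipschitz with $C=1/2$. Let $\bE=-\epsilon\bI$ with
$0<\epsilon<1/2$, and $\bV=\bU$. Then $\Delta=2$ and
$[\bd(\Delta)]_0=\epsilon$, but the outputs are at distance
$h(1/2)-h(1/2-\epsilon)=\epsilon+\epsilon^2$.

\textbf{The Condition $\sigma(0)=0$.}
Take two layers, $\sigma(z)=z+1$, $w=1$, $h(z)=z$ and
$\bE=\epsilon\,\mathrm{diag}(1,-1)$. With zero inputs and $\bbeta=\mathbf 0$,
we have $\bd(\Delta)=\mathbf 0$. Both first layers return the node signal
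$[1,1]^\top$, so the final node outputs are at distance
$\norm{\bL\bE[1,1]^\top}=\sqrt2\,\epsilon$.

\textbf{The Integral Lipschitz Condition.}
Take one layer, $\sigma(z)=z$, $w=1$, input $\bu_1$ and
$\bE=\epsilon\,\mathrm{diag}(1,-1)$. Choose $n$ with
$S=\sum_{m=1}^n1/m\ge100$, and put
\[
  h(z)=\frac1{2S}\sum_{m=1}^n\frac{(1-z)^m}{m},
  \qquad\text{so that}\qquad
  zh'(z)=-\frac{1-(1-z)^n}{2S}.
\]
On a neighborhood of $[0,1]$, we have $|h|\le1$ and $|zh'(z)|\le1/S$. Since
$\Delta\le2(1+8\sqrt2)<25$, the choice $C=1/S$ would give
$[\bd(\Delta)]_0<\epsilon/4$. However, $\bE\bu_1=\epsilon\bu_2$ and
$h[1,0]=-1/2$. By \eqref{eq:key}, which holds for every polynomial, the outputs
are at distance $\epsilon/2+\cO(\epsilon^2)$. So the derivative condition with
the same constant does not suffice, even to first order.

It does suffice with a larger constant. Suppose that $|h|\le1$ and
$|zh'(z)|\le C$ on an interval in $[0,\infty)$. For $\mu\le\lambda$ in that
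interval, the mean value theorem gives $h[\mu,\lambda]=h'(\xi)$ for some
$\xi\in[\mu,\lambda]$. Hence
\[
  (\lambda+\mu)\,\big|h[\mu,\lambda]\big|
  =|h(\lambda)-h(\mu)|+2\mu\,|h'(\xi)|\le2+2C .
\]
Thus Definition~\ref{def:il} holds with constant $C+1$, and
Theorem~\ref{thm:main} applies.

\end{document}
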